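\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\MISE}{MISE}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Iterated Generalised Exponential Kernels and the Bias--Variance Trade-off in Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalised exponential (GE) kernel density estimators (KDEs) of Craig and Barreto-Souza have bias of order $b$ or $b^2$ and variance of order $1/(nb)$. We show that the same kernels allow a much better trade-off. We give the shape parameter a geometric distribution and iterate a bias correction $m$ times, which requires no special functions. For the resulting KDE we prove bias bounds of every order and a variance expansion, both uniform on $[0,\infty)$. Under the original assumption of a bounded third derivative, the mean squared error is $O(n^{-6/7}\log n)$ everywhere. For densities analytic in a strip, the interior bias is $O(1/m)$, while the variance grows only like $\log m$. We prove that no estimator with the same bias bound, linear or not, has a smaller leading variance at any point, the boundary included. When $n\le m^2$, this holds at each density separately. We also give a data-driven version, and correct an earlier claim about the integrated error of GE KDEs.
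\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be independent observations from a density $f$. The kernel density estimator (KDE) of \cite{rosenblatt} and \cite{parzen}, with bandwidth $h$, has bias of order $h^2$ and variance of order $1/(nh)$ when $f$ is smooth on $\mathbb R$. For data on $\mathbb R^+=(0,\infty)$ the bias formula breaks down near zero. This led \cite{chen} to use gamma kernels, and \cite{scaillet} to use inverse Gaussian ones.

Recently, \cite{cbs} proposed the generalised exponential (GE) kernel
\[
K^{GE}_{(\alpha,b)}(z)=\frac{\alpha}{b}\,(1-e^{-z/b})^{\alpha-1}e^{-z/b},\quad z>0,
\]
and the estimator $\widehat f_{GE}(x)=n^{-1}\sum_iK^{GE}_{(e^{x/b},b)}(X_i)$. Assuming that $f'''$ is bounded, their Theorems 2.1 and 2.2 give a bias of order $b$ and an interior variance of about $f(x)/(4nb)$. Their second estimator, $\widehat f_{GE2}$, uses the shape for which the kernel has mean $x$. Its interior bias is of order $b^2$ (their Theorem 4.1). The corresponding mean squared errors (MSEs) are of orders $n^{-2/3}$ and $n^{-4/5}$.

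Other asymmetric kernels have similar limits. For instance, \cite{ouimet} proved that the gamma KDE is not minimax beyond smoothness two. The bias corrections of \cite{ik} reach a mean integrated squared error (MISE) of order $n^{-4p/(4p+1)}$ for a preassigned integer $p$. Local polynomial and boundary kernel methods also attain the usual rates under finite smoothness \citep{cfm,bek}. For analytic densities on the whole line, \cite{gl} found the exact local minimax MSE, and \cite{ibragimov} obtained rates on an interval. Lower bounds for the variance under a bias constraint were given by \cite{low} in Gaussian white noise, and by \cite{dsh} in general models.

Our aim is to take the bias and variance theorems for GE kernels to a form that no estimator can improve. We construct a linear functional $\widehat f_m$ of $\widehat f_{GE}$, indexed by a number of iterations $m$. Under the assumption of \cite{cbs}, its MSE is $O(n^{-6/7}\log n)$ uniformly in $x\ge0$, and each further derivative improves the rate. Now suppose that $f$ is analytic in the strip $|\mathrm{Im}\,\zeta|<\pi b$, with the integrability specified in Section \ref{sec:bv}. Then, for fixed $b$ and $x>0$,
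\begin{equation}\label{eq:intro}
\bias\big(\widehat f_m(x)\big)=O\Big(\frac1m\Big),\qquad
\Var\big(\widehat f_m(x)\big)=\frac{\log m}{\pi^2nb}\,\frac{f(x)+o(1)}{\sqrt{1-e^{-x/b}}}.
\end{equation}
At $x=0$ the variance is $\{f(0)+o(1)\}(\log m)^2/(\pi^2nb)$, and one formula covers the whole transition. Thus a bias of size $\varepsilon$ costs an interior variance of order $\log(1/\varepsilon)/n$, where a correction of fixed order costs a power of $1/\varepsilon$ over $n$. We then prove a converse: for this bias, the variance is the smallest possible, constant included, at every $x\ge0$. We know of no earlier result of this kind for an asymmetric KDE.

Section \ref{sec:mix} defines the estimator and studies its kernel. Section \ref{sec:bv} derives the bias and variance, and Section \ref{sec:opt} proves the converse. Section \ref{sec:data} treats the choice of $b$ and $m$ from the data. Section \ref{sec:end} closes with some comments.

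\section{Mixtures of generalised exponential kernels}\label{sec:mix}

The density $K^{GE}_{(\alpha,b)}$ has distribution function $(1-e^{-z/b})^\alpha$, mean $b[\psi(\alpha+1)-\psi(1)]$ and variance at most $\pi^2b^2/6$, where $\psi$ is the digamma function \citep{gk}. Below, $c$ and $C$ are positive constants that may change from line to line.

\cite{cbs} state that $\widehat f_{GE2}$ has MISE of order $n^{-4/5}$. This fails when $f(0)>0$, and it cannot be repaired in general by another choice of the shape.

\begin{proposition}\label{prop:single}
(i) If $f$ is continuous at zero and $f(0)>0$, then $\Var(\widehat f_{GE2}(x))=\infty$ for $0<x\le(2-2\log2)b$. In particular, the MISE is infinite.

(ii) Let $f$ be nonincreasing and Lipschitz, with $f'(0)<0$. There is $c=c(f)>0$ such that $n^{-1}\sum_iK^{GE}_{(\alpha(x),b)}(X_i)$ has MISE at least $cn^{-3/4}$, for all $n$, all $b$ and all nonrandom measurable $\alpha(\cdot)$.
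\end{proposition}

\begin{proof}
Near zero the squared kernel is of exact order $z^{2\alpha-2}$. Hence the variance is infinite if $f(0)>0$ and $\alpha\le1/2$. The mean of the kernel increases with $\alpha$ and equals $(2-2\log2)b$ at $\alpha=1/2$. This proves (i).

In (ii), we may suppose that the MISE is below a small constant depending on $f$. Let $\mu(x)$ be the mean of the estimator. For almost every $x$ we have $\alpha(x)>1/2$, so the kernel gives mass at least $1-(1-e^{-1})^{1/2}$ to $(b,\infty)$. Therefore $\mu(x)\le f(0)-c\min(b,1)$. Since $f$ is Lipschitz, the integrated squared bias is at least $c\min(b,1)^3$. In particular, $b$ is small.

A small MISE also forces $\mu(x)\ge f(0)/4$ on a set of measure at least $c$. For such an $x$, let $K$ be the kernel and let $E$ be the interval of radius $4b$ about its mean. Chebyshev's inequality gives $\int_EKf\ge f(0)/8$, and the Cauchy--Schwarz inequality then gives $\int K^2f\ge f(0)/(512b)$. As $\mu(x)\le f(0)$, the MISE is at least $c\{b^3+1/(nb)\}\ge cn^{-3/4}$.
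\end{proof}

We therefore combine several shapes. Replace the shape $e^{x/b}$ by a geometric variable with that mean, whose probabilities are $p_k(x)=e^{-x/b}(1-e^{-x/b})^{k-1}$ for $k\ge1$. This gives
\[
S_b(x,z)=\sum_{k\ge1}p_k(x)K^{GE}_{(k,b)}(z)=\frac{e^{(x+z)/b}}{b\,(e^{x/b}+e^{z/b}-1)^2}.
\]
As a function of $z$, this is the extended exponential density of \cite{mo}. It is symmetric in $(x,z)$ and bounded by $1/b$. Write $S_bg(x)=\int_0^\infty S_b(x,z)g(z)dz$. The \emph{iterated GE KDE} is defined for $x\ge0$ by
\begin{equation}\label{eq:def}
\widehat f_1(x)=\frac1n\sum_{i=1}^nS_b(x,X_i),\qquad
\widehat f_{m+1}=\widehat f_m+\widehat f_1-S_b\widehat f_m .
\end{equation}
The recursion is the classical device of twicing \citep{tukey,sm}. It gives
\[
\widehat f_m(x)=\sum_{k\ge1}w_k(x)\widehat f_{GE}(b\log k),\qquad w_k=\sum_{j=0}^{m-1}(I-S_b)^jp_k .
\]
The weights add up to one and $\widehat f_m$ integrates to one, although both can take negative values when $m\ge2$. Moreover,
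\begin{equation}\label{eq:exactbias}
\bias(\widehat f_m)=-(I-S_b)^mf .
\end{equation}

For the rest of this section take $b=1$ and write $S=S_1$. Put
\[
u(x)=1-e^{-x},\qquad A(x)=\sqrt{u(x)},\qquad\theta(x)=2\artanh A(x),
\]
so that $dx=A\,d\theta$ and $A\asymp\min(\theta,1)$. For $\tau\ge0$, let $\phi_\tau(x)={}_2F_1(i\tau,-i\tau;1;1-e^x)$. The hypergeometric equation becomes
\begin{equation}\label{eq:ode}
(u\phi_\tau')'=-\tau^2\phi_\tau,\qquad\phi_\tau(0)=1 .
\end{equation}
Averaging the series ${}_2F_1(i\tau,-i\tau;\frac12;-y^2)=\cos(2\tau\arsinh y)$ term by term, and continuing analytically, we obtain
\begin{equation}\label{eq:mehler}
\phi_\tau(\zeta)=\frac1{2\pi}\int_0^{2\pi}\cos\left\{2\tau\arsinh\left(\sqrt{e^\zeta-1}\,\sin\omega\right)\right\}d\omega,\qquad|\mathrm{Im}\,\zeta|<\pi .
\end{equation}
Here $|\mathrm{Im}\arsinh(\cdot)|<\pi/2$, so $|\phi_\tau|\le e^{\pi\tau}$ on this strip. For $x\ge0$ we have $|\phi_\tau(x)|\le1$, and then $|\phi_\tau'(x)|\le\tau^2(1+x)$ by \eqref{eq:ode}.

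The function $\phi_\tau$ is the Jacobi function $\varphi_{2\tau}^{(0,-1)}(\theta/2)$. We use the Plancherel theorem for the Jacobi transform \citep[Section 2]{koornwinder}, which has no discrete part for these parameters. It states that $g\mapsto g^*(\tau)=\int_0^\infty g\phi_\tau\,dx$ extends to a unitary map from $L^2(\mathbb R^+)$ onto $L^2(\mathbb R^+,\rho)$, where
\[
d\rho(\tau)=2\tau\coth(\pi\tau)\,d\tau,
\]
with inverse $g(x)=\int g^*(\tau)\phi_\tau(x)\,d\rho(\tau)$.

This transform diagonalises $S$. In matrix form the fact is due to \citet[Theorem 3]{ks}, since the Gram matrix of the functions $k^{-1/2}K^{GE}_{(k,1)}$ is their $B(1,1,2)$. Like theirs, our proof uses a commuting operator.

\begin{lemma}\label{lem:eig}
We have $S\phi_\tau=\lambda(\tau)\phi_\tau$, where $\lambda(\tau)=\pi\tau/\sinh(\pi\tau)$.
\end{lemma}

\begin{proof}
With $s=e^x$ and $t=e^z$, differentiation gives
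\[
\partial_x\{u(x)\partial_xS(x,z)\}=\frac{st\,(s^2+t^2-4st+2s+2t-3)}{(s+t-1)^4}.
\]
This is symmetric, so it also equals $\partial_z\{u(z)\partial_zS(x,z)\}$. Integrate by parts twice. The boundary terms vanish because $u(0)=0$ and $S$ and $\partial_zS$ decay exponentially in $z$. Thus $\Phi=S\phi_\tau$ solves the differential equation in \eqref{eq:ode}. The function $u(\Phi\phi_\tau'-\Phi'\phi_\tau)$ is constant and vanishes at zero, so $\Phi=\Phi(0)\phi_\tau$.

Now $\Phi(0)=\E\phi_\tau(Z)$, with $Z$ standard exponential. For an independent uniform angle $\omega$, the vector $\sqrt{e^Z-1}(\cos\omega,\sin\omega)$ has density $\pi^{-1}(1+y_1^2+y_2^2)^{-2}$. Its second coordinate $Y$ has density $\frac12(1+y^2)^{-3/2}$, so $2\arsinh Y$ is standard logistic. By \eqref{eq:mehler}, $\Phi(0)$ is the logistic characteristic function, which is $\lambda(\tau)$.
\end{proof}

Let $L_m$ be the kernel of $I-(I-S)^m$. By Lemma \ref{lem:eig} and the inversion formula,
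\begin{equation}\label{eq:Lm}
L_m(x,z)=\int_0^\infty H_m(\tau)\phi_\tau(x)\phi_\tau(z)\,d\rho(\tau),\qquad H_m=1-(1-\lambda)^m .
\end{equation}
For general $b$, we have $\widehat f_m(x)=(nb)^{-1}\sum_iL_m(x/b,X_i/b)$. Define $T$ by
\[
\sinh(\pi T)=m\pi T,\qquad\mbox{so that}\qquad T=\pi^{-1}\log m+O(\log\log m).
\]
We always take $m\ge43$, which ensures $T\ge2$.

The quantity $-\lambda'/\lambda=\pi\coth(\pi\tau)-1/\tau$ lies in $(0,\pi)$ and exceeds one for $\tau\ge1$. Hence $y=m\lambda(\tau)$ satisfies $|\log y|\ge|\tau-T|-1$, and
\begin{equation}\label{eq:filter}
|H_m'|+m\lambda(1-\lambda)^m\le Cye^{-y/2}\le Ce^{-|\tau-T|},\qquad\tau\ge0 .
\end{equation}
Call $H:\mathbb R\to[0,1]$ a \emph{filter at level $T$} if it is even and Lipschitz, $H(0)=1$, $H(\infty)=0$, and $|H'(\tau)|\le C_0e^{-|\tau-T|}$ for almost every $\tau>0$. Here $C_0\ge e$ is an absolute constant large enough for $H_m$ to qualify.

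The effect of the boundary will be described by
\[
W_T(x)=\frac{T\theta}{2A}\left\{J_0(T\theta)^2+J_1(T\theta)^2\right\},\qquad W_T(0)=T,
\]
where $J_0$ and $J_1$ are Bessel functions. Since $J_0(s)^2+J_1(s)^2$ is positive and equals $2/(\pi s)+O(s^{-2})$ at infinity,
\begin{equation}\label{eq:W}
W_T\asymp\min(T,1/A),\qquad W_T=\frac1{\pi A}\left\{1+O\left(\frac1{1+T\theta}\right)\right\}.
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $H$ be a filter at level $T\ge2$, and let $K(x,z)=\int H(\tau)\phi_\tau(x)\phi_\tau(z)d\rho(\tau)$. Put $W=W_T(x)$ and $r=(\log T)/T$. The following hold uniformly in $x\ge0$.

(a) The function $D(\tau)=2\tau\coth(\pi\tau)\phi_\tau(x)^2$ satisfies $D(\tau)\le CW(1+\tau/T)$.

(b) Both $K(x,x)$ and $\int K(x,z)^2dz$ equal $TW\{1+O(r)\}$.

(c) If $g$ is bounded and Lipschitz, then $\int K(x,z)^2g(z)dz=TW\{g(x)+O(r)\}$. The implied constant is at most $C(\|g\|_\infty+\|g'\|_\infty)$.

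(d) We have $\int|K(x,z)|dz\le C(\log T+\sqrt W)$.
\end{lemma}

\begin{proof}
We first compare $\phi_\tau$ with a Bessel function, by the classical method of \citet[Chapter 12]{olver}. By \eqref{eq:ode}, $y(\theta)=\sqrt{2\tau A}\,\phi_\tau$ satisfies
\[
y''+\Big(\tau^2+\frac1{4\theta^2}\Big)y=qy,\qquad q(\theta)=\frac1{4\theta^2}+\frac{1-2\cosh\theta}{4\sinh^2\theta},
\]
and $y\sim\sqrt{\tau\theta}$ at zero. The function $q$ is bounded and integrable. The functions $j_1(s)=\sqrt sJ_0(s)$ and $j_2(s)=\sqrt sY_0(s)$ are bounded, with Wronskian $2/\pi$. Variation of constants gives
\[
y(\theta)=j_1(\tau\theta)+\frac\pi{2\tau}\int_0^\theta\{j_2(\tau\theta)j_1(\tau s)-j_1(\tau\theta)j_2(\tau s)\}q(s)y(s)ds .
\]
For $\tau\ge1$, Gronwall's inequality yields $|y|\le C$, and then $|y-j_1(\tau\theta)|\le CA/\tau$. Also $j_1(\tau\theta)^2/A\le C\min(1+\tau,1/A)$ for all $\tau$, and $D$ is bounded for $\tau\le1$. Consequently,
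\begin{equation}\label{eq:D}
D(\tau)=\frac{j_1(\tau\theta)^2}{A}+O\Big(\frac1{1+\tau}\Big),\qquad\int_0^T\frac{j_1(\tau\theta)^2}{A}\,d\tau=TW .
\end{equation}
The second identity follows from $\{s^2(J_0^2+J_1^2)\}'=2sJ_0^2$, and the case $x=0$ follows by continuity. Together with \eqref{eq:W}, this proves (a). The two quantities in (b) are $\int HD\,d\tau$ and $\int H^2D\,d\tau$. Both $H$ and $H^2$ differ from the indicator of $[0,T]$ by at most $Ce^{-|\tau-T|}$. So both integrals equal $TW+O(W+\log T)$, which proves (b).

Next, put $d(z)=|\theta(z)-\theta(x)|$. We claim that
\begin{equation}\label{eq:tail}
\int_{d>R}K(x,z)^2dz\le\frac{CW}{R(1+R)},\qquad R\ge1/T .
\end{equation}
We use finite propagation speed, as in \cite{cgt}. Let $\eta\in C_c^\infty(\mathbb R^+)$ vanish on $\{d\le R\}$. Integration by parts shows that $\eta^*$ decreases faster than any power. Therefore $v(t,z)=\int\cos(t\tau)\eta^*(\tau)\phi_\tau(z)d\rho$ solves $v_{tt}=(uv_z)_z$, with $v(0,\cdot)=\eta$ and $v_t(0,\cdot)=0$.

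Consider the energy $\int_{d\le R-t}(v_t^2+uv_z^2)dz$. Each moving endpoint contributes at most $2u|v_tv_z|-\sqrt u(v_t^2+uv_z^2)\le0$ to its derivative, and the endpoint $z=0$ contributes nothing. The energy is initially zero, so $v(t,x)=0$ for $|t|\le R$. Now let $G$ be even and rapidly decreasing, with Fourier transform $\mathcal FG$ supported in $[-R,R]$. Let $K_G$ be defined like $K$, with $G$ in place of $H$. Then
\[
\int K_G(x,z)\eta(z)dz=\frac1{2\pi}\int_{-R}^R\mathcal FG(t)\,v(t,x)\,dt=0,
\]
so $K_G(x,\cdot)$ vanishes on $\{d>R\}$.

Fix an even Schwartz function $\kappa$ such that $0\le\mathcal F\kappa\le1$, $\mathcal F\kappa=1$ on $[-\frac12,\frac12]$, and $\mathcal F\kappa=0$ outside $[-1,1]$. Write $\kappa_R(\cdot)=R\kappa(R\,\cdot)$ and take $G=H*\kappa_R$. By Plancherel's theorem and (a), the left side of \eqref{eq:tail} is at most $CW\int(H-G)^2(1+|\tau|/T)d\tau$. The bound on $H'$ gives
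\[
\int_{\mathbb R}\{H(\tau)-H(\tau-a)\}^2\Big(1+\frac{|\tau|}T\Big)d\tau\le C\min(|a|,a^2)\Big(1+\frac{|a|}T\Big).
\]
For $a=s/R$, the right side is at most $C(1+|s|)^3/\{R(1+R)\}$. The Cauchy--Schwarz inequality with respect to $|\kappa(s)|ds$ now proves \eqref{eq:tail}.

Since $|z-x|\le d(z)$, part (c) follows from (b) and
\[
\int K^2\min(1,d)\,dz=\int_0^1\int_{d>R}K^2\,dz\,dR\le CW\log T .
\]
Finally, $\{d\le R\}$ has length at most $2R\min(1,A+R)$, where $A=A(x)$. By the Cauchy--Schwarz inequality, the set $\{d\le1/T\}$ contributes at most $C$ to $\int|K|$. The shell $\{R<d\le2R\}$ contributes at most $C\{W\min(1,A+R)/(1+R)\}^{1/2}$. Summing over $R=2^k/T$, $k\ge0$, and using $WA\le C$, we obtain (d).
\end{proof}

\section{Bias and variance of the iterated GE KDE}\label{sec:bv}

We return to a general $b>0$. From now on,
\[
h=b/T,\qquad W=W_T(x/b),\qquad r=(\log T)/T .
\]
The number $h$ acts as the effective bandwidth. Let $\mathcal A_b$ be the class of functions on $[0,\infty)$ with a holomorphic extension to $|\mathrm{Im}\,\zeta|<\pi b$ such that
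\[
N_b(f)^2=\frac1{2\pi b}\int_{-\pi b}^{\pi b}\int_{-\infty}^\infty\frac{|f(s+it)|^2}{1+e^{-s/b}}\,ds\,dt<\infty .
\]
It contains the truncated normal densities, the half-Cauchy densities with scale above $\pi b$, the gamma densities with integer shape and scale above $2b$, and their finite mixtures. By Cauchy's estimates, $|f|$ and $|f'|$ are at most $C(b)N_b(f)$ on $[0,\infty)$.

\begin{theorem}\label{thm:bias}
Let $p\ge1$ be an integer. The following hold for all $n$, $b$, $m\ge43$ and $x\ge0$, with $C$ absolute and $C_f$ depending only on $f$ and $p$.

(i) If $f\in\mathcal A_b$, then
\[
\big|\bias\big(\widehat f_m(x)\big)\big|\le\frac{CN_b(f)}m\sqrt{\frac Wb},\qquad\int_0^\infty\bias\big(\widehat f_m(x)\big)^2dx\le\frac{N_b(f)^2}{m^2}.
\]

(ii) If $f^{(p)}$ is bounded, then
\[
\big|\bias\big(\widehat f_m(x)\big)\big|\le C_f\left\{h^p\big(\log T+\sqrt W\big)+\frac T{\sqrt{mb}}\right\}.
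\]

(iii) If $f$ has a weak derivative $f^{(p)}\in L^2(\mathbb R^+)$, then the integrated squared bias is at most $h^{2p}\varepsilon_f(h)+C_fT/m$, where $\varepsilon_f(h)\to0$ as $h\to0$.
\end{theorem}

\begin{proof}
We prove (i) as a bound on $(I-S_b)^mf$ for any $f\in\mathcal A_b$, whether or not it is a density. Since $N_1(f(b\,\cdot))=b^{-1/2}N_b(f)$, we may take $b=1$.

Let $0<a<1$ and let $P$ be a primitive of $f$ on the strip. On $|t|\le\pi a$, the mean value inequality gives $f(s+it)=O(1+e^{-s/2})$, so $P(s+it)=O(e^{|s|/2})$. Integrate $P(\zeta)/[4a^2\sinh^2\{(\zeta-x)/(2a)\}]$ around this smaller strip. Its only pole is at $x$, with residue $f(x)$. Hence
\[
f(x)=\int_{-\infty}^\infty\frac1{4a\cosh^2\{(s-x)/(2a)\}}\left\{\frac1{2\pi a}\int_{-\pi a}^{\pi a}f(s+it)dt\right\}ds .
\]
By the Cauchy--Schwarz inequality, $e^{-|s|}|f(s+it)|$ is integrable over the full strip. So we may let $a\uparrow1$ by dominated convergence. The substitution $e^z=1+e^s$ gives $dz=ds/(1+e^{-s})$ and $S(x,z)dz=ds/[4\cosh^2\{(s-x)/2\}]$. Therefore
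\[
f=Sg,\qquad g(z)=\frac1{2\pi}\int_{-\pi}^\pi f\big(\log(e^z-1)+it\big)dt,\qquad\|g\|_2\le N_1(f).
\]
The operator $(I-S)^mS$ multiplies $g^*$ by $\lambda(1-\lambda)^m\le1/m$, which gives the integrated bound. By \eqref{eq:filter} and Lemma \ref{lem:kernel}(a),
\[
|(I-S)^mSg(x)|^2\le\|g\|_2^2\int_0^\infty\lambda^2(1-\lambda)^{2m}D\,d\tau\le\frac{CW\|g\|_2^2}{m^2}.
\]
In view of \eqref{eq:exactbias}, this proves (i).

For (ii) and (iii), take $q=\infty$ and $q=2$, respectively. On each unit interval $E$, the derivatives of $f$ of order below $p$ are bounded by $C_p(\int_Ef+\|f^{(p)}\|_{L^q(E)})$. In particular, $f$ is bounded and square integrable. Extend $f$ to the negative axis by its Taylor polynomial of degree $p-1$ at zero, multiplied by a smooth cut-off. The extension $F$ satisfies $F\in L^2(\mathbb R)$ and $F^{(p)}\in L^q(\mathbb R)$.

Let $F_h=F*\kappa_{1/(2h)}$, with $\kappa$ as in the proof of Lemma \ref{lem:kernel}. Its Fourier transform vanishes for $|\xi|>T/(2b)$, so Parseval's identity on horizontal lines gives
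\[
N_b(F_h)\le e^{\pi T/2}\|F\|_2\le C\sqrt{mT}\,\|F\|_2 .
\]
Applying (i) to $F_h$, and using $W\le CT$, gives the second terms in (ii) and (iii).

It remains to treat $F-F_h$. All moments of $\kappa$ of positive order vanish. In case (ii), Taylor's formula therefore gives $\|F-F_h\|_\infty\le C_fh^p$, and Lemma \ref{lem:kernel}(d) gives the first term. In case (iii), $(I-S_b)^m$ is a contraction of $L^2(\mathbb R^+)$, and $\|F-F_h\|_2^2\le\int_{|\xi|>1/(4h)}|\mathcal FF|^2d\xi=o(h^{2p})$.
\end{proof}

\begin{theorem}\label{thm:var}
Let $f$ be Lipschitz and fix $b_0>0$. Uniformly in $n\ge1$, $m\ge43$, $b\le b_0$ and $x\ge0$,
\begin{equation}\label{eq:var}
\Var\big(\widehat f_m(x)\big)=\frac{W_T(x/b)}{nh}\left\{f(x)+O\Big(\frac{\log T}T\Big)\right\}.
\end{equation}
The implied constant depends only on $b_0$ and the Lipschitz constant. In particular, as $m\to\infty$,
\[
\Var\big(\widehat f_m(x)\big)=\frac{f(x)+o(1)}{\pi nh}\times
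\begin{cases}
1,&\mbox{for }x/b\to\infty,\\
(1-e^{-c})^{-1/2},&\mbox{for }x/b\to c>0,\\
\pi T,&\mbox{for }x=0 .
\end{cases}
\]
For every bounded density $f$, and uniformly in $n$, $m$ and $b$ as above,
\begin{equation}\label{eq:iv}
\int_0^\infty\Var\big(\widehat f_m(x)\big)dx=\frac{Q_b(f)+O(r)}{\pi nh},\qquad Q_b(f)=\int_0^\infty\frac{f(x)\,dx}{\sqrt{1-e^{-x/b}}}.
\end{equation}
\end{theorem}

\begin{proof}
We have
\[
n\Var\big(\widehat f_m(x)\big)=\frac1b\int_0^\infty L_m(x/b,y)^2f(by)dy-\{\E\widehat f_m(x)\}^2 .
\]
A Lipschitz density is bounded in terms of its Lipschitz constant. By Lemma \ref{lem:kernel}(c), the first term is $h^{-1}W\{f(x)+O(r)\}$. By Theorem \ref{thm:bias}(ii) with $p=1$, the second is $O(1/b)=O(Wr/h)$. This proves \eqref{eq:var}, and the three cases follow from \eqref{eq:W} and $W_T(0)=T$.

Now integrate over $x$. By the symmetry of $L_m$ and Lemma \ref{lem:kernel}(b), the first term gives $h^{-1}\{1+O(r)\}\int f(z)W_T(z/b)dz$. The second gives at most $\|f\|_2^2=O(r/h)$. With $A$ and $\theta$ evaluated at $z/b$, formula \eqref{eq:W} yields
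\[
\left|\int f(z)W_T(z/b)dz-\frac{Q_b(f)}\pi\right|\le C\int\frac{f(z)\,dz}{A(1+T\theta)}\le Cb\|f\|_\infty\int_0^1\frac{d\theta}{1+T\theta}+\frac CT=O(r).
\]
Since $Q_b(f)\le1+Cb\|f\|_\infty$, we obtain \eqref{eq:iv}.
\end{proof}

The two theorems give the MSE and the MISE. First take $m=n^2$ and $h=n^{-1/(2p+1)}$. Then
\begin{align*}
\sup_{x\ge0}\MSE\big(\widehat f_m(x)\big)&=O\big(n^{-2p/(2p+1)}\log n\big)&&\mbox{if $f^{(p)}$ is bounded},\\
\MISE\big(\widehat f_m\big)&=O\big(n^{-2p/(2p+1)}\big)&&\mbox{if $f^{(p)}\in L^2(\mathbb R^+)$}.
\end{align*}
At a fixed $x>0$, the factor $\log n$ improves to $(\log\log n)^2$. The first line with $p=3$ is the setting of \cite{cbs}, and gives the exponent $6/7$ in place of $2/3$ and $4/5$.

Next let $f\in\mathcal A_b$, keep $b$ fixed, and take $m=\lceil\sqrt n\rceil$. The squared bias is then absorbed by the remainder in \eqref{eq:var}, so that
\begin{equation}\label{eq:mise}
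\MSE\big(\widehat f_m(x)\big)=\frac W{nh}\{f(x)+O(r)\},\qquad
\MISE\big(\widehat f_m\big)=\frac{Q_b(f)}{2\pi^2b}\,\frac{\log n}n+O\Big(\frac{\log\log n}n\Big).
\end{equation}

\section{Optimality of the iterated GE KDE}\label{sec:opt}

We now show that Theorems \ref{thm:bias}(i) and \ref{thm:var} cannot be improved together. Fix positive constants $b$, $M$ and $B$, and let $f$ be a density with $N_b(f)\le M$. Let $\mathcal U$ be the set of densities $g\in\mathcal A_b$ with $|g-f|\le|f|/T$ throughout the strip. This neighbourhood shrinks to $f$ as $m$ grows. For an estimator $\widetilde f(x)$, consider the condition
\begin{equation}\label{eq:constraint}
\sup_{g\in\mathcal U}\big|\E_g\widetilde f(x)-g(x)\big|\le\frac{B\sqrt W}m .
\end{equation}
By Theorem \ref{thm:bias}(i), $\widehat f_m$ satisfies it for all such $f$ and all $x$, with $B=2CM/\sqrt b$.

\begin{theorem}\label{thm:opt}
There is a constant $C=C(b,M,B)$ such that the following hold for all $n\ge1$, $m\ge43$, $x\ge0$, all densities $f$ with $N_b(f)\le M$, and all estimators $\widetilde f(x)$ based on $n$ observations.

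(i) If \eqref{eq:constraint} holds, then
\[
\sup_{g\in\mathcal U}\Var_g\big(\widetilde f(x)\big)\ge\frac W{nh}\left\{f(x)-C\,\frac{\log T}T\right\}.
\]

(ii) If \eqref{eq:constraint} holds and $n\le m^2$, then, at the density $f$ itself,
\[
\Var_f\big(\widetilde f(x)\big)\ge\frac W{nh}\left\{f(x)-CT^{-1/3}\right\}.
\]

(iii) If $m=\lceil\sqrt n\rceil$, then the lower bound in (i) holds for $\sup_{g\in\mathcal U}\MSE_g(\widetilde f(x))$, without condition \eqref{eq:constraint}.

The estimator $\widehat f_m(x)$ attains each bound, up to a remainder of the displayed order.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{eq:var} and \eqref{eq:mise}, whose constants are uniform over $\mathcal U$. For the lower bounds we rescale so that $b=1$, and then $W/h=TW$. Since $f(x)\le C$, the bounds are trivial for bounded $T$. So we assume that $T$ is large.

Put $T_0=\pi^{-1}\log(m/T^4)$. As $e^{\pi T}\asymp mT$, we have $0\le T-T_0\le C\log T$. The integrand in \eqref{eq:D} is at most $CW$ on $[0,T]$, and therefore $T_0W_{T_0}(x)=TW\{1+O(r)\}$. Let $H$ be the filter at level $T_0$ that equals one on $[0,T_0]$, vanishes beyond $T_0+1$, and is linear in between. With $K$ as in Lemma \ref{lem:kernel}, define
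\[
\chi(\zeta)=K(x,\zeta)-\int_0^\infty K(x,z)f(z)dz,\qquad f_t=f\,(1+t\chi).
\]
By \eqref{eq:mehler}, $\chi$ is holomorphic on the strip, where $|\chi|\le CT^2e^{\pi T_0}=Cm/T^2$. Also $\int\chi f=0$. Hence $f_t\in\mathcal U$ for $|t|\le1/m$.

By parts (b) and (d) of Lemma \ref{lem:kernel}, the slope $\Delta=\partial_tf_t(x)=f(x)\chi(x)$ satisfies
\[
\Delta\ge TW\{f(x)-Cr\}.
\]
By part (c), the Fisher information of one observation satisfies, for $|t|\le1/m$,
\[
\int\frac{\chi^2f}{1+t\chi}\,dz\le\Big(1+\frac2T\Big)\int K(x,z)^2f(z)dz\le TW\{f(x)+Cr\}=:\mathcal I .
\]
In each of the three cases we shall finish with the elementary inequality
\begin{equation}\label{eq:elem}
\frac{(a-\varepsilon)_+^2}{a+\varepsilon}\ge a-3\varepsilon,\qquad a\ge0,\ \varepsilon>0 .
\end{equation}

For (i), the function $\mu(t)=\E_{f_t}\widetilde f(x)$ is a polynomial in $t$. By \eqref{eq:constraint} and the mean value theorem, $\mu'(t)\ge\Delta-2B\sqrt W$ for some $t\in(0,1/m)$. At this $t$, the Cram\'er--Rao inequality gives
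\[
\Var_{f_t}\big(\widetilde f(x)\big)\ge\frac{(\Delta-2B\sqrt W)_+^2}{n\mathcal I}.
\]
Since $\sqrt W=O(TWr)$, the claim follows from \eqref{eq:elem}.

For (ii), take $t=T^{-2/3}W^{-1/2}/m$, which is at most $1/m$. Under $f$, the likelihood ratio $\prod_i\{1+t\chi(X_i)\}$ has variance at most $(1+t^2\mathcal I)^n-1$. Its covariance with $\widetilde f(x)$ is $\mu(t)-\mu(0)$. The Cauchy--Schwarz inequality, used as in \cite{cr}, gives
\[
\Var_f\big(\widetilde f(x)\big)\ge\frac{(t\Delta-2B\sqrt W/m)_+^2}{(1+t^2\mathcal I)^n-1}\ge\frac{(\Delta-2BWT^{2/3})_+^2}{n\mathcal I\,(1+CT^{-1/3})}.
\]
In the second step we used $nt^2\mathcal I\le CT^{-1/3}$, which holds because $n\le m^2$. Now apply \eqref{eq:elem} with $\varepsilon=CT^{-1/3}$.

For (iii), give $t$ the prior density $m\cos^2(\pi mt/2)$ on $[-1/m,1/m]$, whose Fisher information is $\pi^2m^2$. The van Trees inequality \citep{gill} bounds the Bayes risk for $f_t(x)=f(x)+t\Delta$ from below by $\Delta^2/(n\mathcal I+\pi^2m^2)$. Since $m^2\le4n=O(nTWr)$, inequality \eqref{eq:elem} completes the proof.
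\end{proof}

\begin{remark}
Part (ii) says that $\widehat f_m$ has asymptotically minimum variance among the estimators with its bias bound, simultaneously at all densities of the class and all points where they are positive. It can also be integrated. If a sequence of estimators satisfies \eqref{eq:constraint} at every $x$ with $m=\lceil\sqrt n\rceil$, then Fatou's lemma gives
\[
\liminf_{n\to\infty}\frac n{\log n}\MISE_f(\widetilde f)\ge\frac{Q_b(f)}{2\pi^2b},
\]
which is the constant in \eqref{eq:mise}.
\end{remark}

\begin{remark}
On the whole line, the efficient MSE for a strip of half-width $\pi b$ is asymptotically $f(x)\log n/(2\pi^2bn)$ \citep{gl}. Theorem \ref{thm:opt} shows that the additional factor $(1-e^{-x/b})^{-1/2}$ in \eqref{eq:intro}, and the additional logarithm at zero, are caused by the boundary and not by the GE kernel.
\end{remark}

\section{A GE KDE with data-driven bandwidth}\label{sec:data}

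The parameters can be chosen by sample splitting, in the manner of \cite{wegkamp}. Let $n$ be large, put $\ell=\log n$, and reserve $n_2=\lceil n/\sqrt\ell\rceil$ observations. From the other observations, compute \eqref{eq:def} for
\[
(b,m)=(i/j,\lceil\sqrt n\rceil)\quad\mbox{and}\quad(b,m)=(2^{-j},n^2),\qquad i,j\in\{1,\ldots,\lfloor\ell\rfloor\}.
\]
Truncate the values of each estimate to $[0,\log\ell]$. Let $\widehat f_*$ be the resulting candidate $g$ that minimises $\int g^2-2n_2^{-1}\sum g(X_i)$, the sum being over the reserved observations. This estimator is nonnegative and uses no information about $f$.

\begin{theorem}\label{thm:data}
(i) If $f^{(p)}\in L^2(\mathbb R^+)$ for an integer $p\ge1$, then $\MISE(\widehat f_*)=o(n^{-2p/(2p+1)})$.

(ii) For every $b$ such that $f\in\mathcal A_b$, we have $\limsup_n(n/\log n)\MISE(\widehat f_*)\le Q_b(f)/(2\pi^2b)$.
\end{theorem}

\begin{proof}
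In both cases $f$ is bounded. So $f\le\log\ell$ for large $n$, and truncation does not increase the error. Condition on the candidates $g_k$, of which there are at most $2\ell^2$, and put $\delta_k=\|g_k-f\|_2$. Up to a term free of $k$, the criterion equals $\delta_k^2-2Z_k$, where $Z_k$ is the centred average of $(g_k-f)(X_i)$ over the reserved observations.

The variables $(g_k-f)(X_i)$ are bounded by $\log\ell$ and have variance at most $\delta_k^2\log\ell$. Let $0<\varepsilon\le1/2$. By Bernstein's inequality, with probability at least $1-4\ell^2e^{-t}$,
\[
2|Z_k|\le\varepsilon\delta_k^2+\frac{Ct\log\ell}{\varepsilon n_2}\qquad\mbox{for all }k .
\]
Comparing criteria and integrating over $t$, we obtain
\[
\MISE(\widehat f_*)\le\frac{1+\varepsilon}{1-\varepsilon}\min_k\E\delta_k^2+\frac{C(\log\ell)^2}{\varepsilon n_2}.
\]
With $\varepsilon=\ell^{-1/4}$, the last term is $o(\ell/n)$. Note also that $n-n_2\sim n$.

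For (i), fix $a>0$. For large $n$, some candidate with $m=n^2$ has $a\le hn^{1/(2p+1)}\le2a$. Theorem \ref{thm:bias}(iii) and \eqref{eq:iv} give $\limsup_nn^{2p/(2p+1)}\MISE(\widehat f_*)\le C/a$, and we let $a\to\infty$. For (ii), every rational $b'<b$ eventually occurs among the candidates with $m=\lceil\sqrt n\rceil$. Moreover, $f\in\mathcal A_{b'}$ and $Q_{b'}(f)\le Q_b(f)$. Apply Theorem \ref{thm:bias}(i) and \eqref{eq:iv} with $b'$, and let $b'\uparrow b$.
\end{proof}

\begin{remark}
Under the sole condition $\int_0^\infty f''(x)^2dx<\infty$, the MISE of $\widehat f_*$ is $o(n^{-4/5})$ at each fixed $f$, whatever the value of $f(0)$. For an exponential density it is $O(n^{-1}\log n)$. By Proposition \ref{prop:single}, a single GE kernel with constant scale cannot do better than order $n^{-3/4}$ for that density.
\end{remark}

\section{Concluding remarks}\label{sec:end}

A geometric shape parameter makes the GE kernel symmetric in its two arguments, and the associated operator can be diagonalised explicitly. Iterating it removes the limit on the order of the bias, and gives a variance formula valid on the whole half-line. For the classes $\mathcal A_b$, no estimator with the same bias bound has a smaller leading variance. A data-driven version attains the integrated rates without knowledge of the smoothness.

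The exact optimality concerns the classes $\mathcal A_b$. Under finite smoothness our results improve those known for GE kernels, but the polynomial rates themselves are attained by other methods, and local polynomials avoid our logarithmic factors in the pointwise risk. The paper is theoretical, and we have made no numerical comparison. Formula \eqref{eq:Lm}, which avoids carrying out the $m$ iterations, may be useful for one. Product kernels for multivariate positive data are another natural subject for further work.

\end{document}
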